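# Delaunay Approximation of Trivariate Horizon Functions: A Short Proof and the Correct Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider linear spline interpolation of piecewise affine functions on the unit cube that jump across an α-Hölder smooth graph, where 1 < α ≤ 2. A theorem of Iske and Wagner states that Delaunay tetrahedralizations with O(N) vertices achieve a squared L²-error of order $N^{-\alpha}$. We show that this statement is false for every such α, and we give a short, elementary proof of the theorem with the corrected rate $N^{-\alpha/2}$. The proof uses an explicit vertex set and needs no mesh refinement. The corrected rate is best possible for this function class, even for arbitrary linear splines over arbitrary conformal tetrahedralizations.**

## I. Introduction

Sparse representations describe a signal $f$ by a combination $f_N$ of about $N$ elements from a dictionary, and their quality is reflected in the decay of $\|f-f_N\|$ as $N$ grows. For images and videos, this decay is largely governed by edges. A standard model for an edge is a *horizon function* [6], which jumps across the graph of an α-Hölder smooth function.

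For images, Demaret and Iske [5] obtained the rate $N^{-\alpha}$ for the squared $L^2$-error, using linear splines over anisotropic Delaunay triangulations. For videos, the main theorem of Iske and Wagner [9, Theorem 1] asserts that every trivariate α-horizon function, $\alpha\in(1,2]$, has spline interpolants $f_N$ over Delaunay tetrahedralizations with $\mathcal O(N)$ vertices such that

$$\|f-f_N\|^2_{L^2([0,1]^3)}\le CN^{-\alpha}. \tag{1}$$

The companion preprint [10] likewise announces that the bivariate rates persist. The argument in [9] interpolates the horizon by a spline surface, thickens this surface to a polyhedral corridor, and then refines the vertex set until every Delaunay tetrahedron respects the corridor. The last step is only sketched there. Its proof is deferred to the thesis [12], which we have not consulted.

**The estimate (1) is false, so the theorem cannot be proved as printed.** Lemma 1 of [9] bounds the *square* of the distance between the horizon and the spline surface by $CN^{-\alpha}$, but the corridor is then built as if this bound held for the distance itself. No other construction can repair the loss (Corollary 1 below).

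In this paper, we prove the theorem with (1) replaced by

$$\|f-f_N\|^2_{L^2([0,1]^3)}\le CN^{-\alpha/2}, \tag{2}$$

keeping all its hypotheses and all its other conclusions. We also prove that (2) is sharp. The simplification is that we do not force the mesh to respect any prescribed surface. A single estimate for empty spheres shows that a Delaunay edge with endpoints on opposite sides of the horizon is horizontally short. Taylor's formula and the connectedness of an interval then give (2). The spline surface, the auxiliary tetrahedralization and the refinement step all disappear.

Several ingredients have earlier sources. Confining the error to a thin corridor is the strategy of [5], [9], and vertical pairs of points over a regular grid already occur in [9]. Pairing points across a surface is also a familiar device in Voronoi meshing, see [1]. The exponent $\alpha/2$ is the known benchmark for trivariate functions with $\mathscr C^\alpha$ discontinuity surfaces, see Kutyniok, Lemvig and Lim [11] and the work on surflets [3]. The optimality result in [11] concerns dictionaries with polynomially bounded search depth, so we give a direct lower bound for tetrahedralizations. It adapts the classical use of vertex-free caps in the approximation of convex bodies, see [7].

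The paper is organized as follows. Section II fixes the notation for linear splines. Section III contains the entire proof of (2). Section IV, which is not needed for that proof, establishes optimality and disproves (1).

## II. Tetrahedralizations and Linear Splines

Let $Q=[0,1]^2$ and $\Omega=[0,1]^3$. We write points of $\Omega$ as $(\mathbf x,z)$ with $\mathbf x\in Q$, and $\|\cdot\|$ denotes the Euclidean norm.

Let $Y\subset\Omega$ be a finite set containing the eight corners of $\Omega$. A (conformal) *tetrahedralization* of $Y$ is a finite family $\mathcal T$ of closed, non-degenerate tetrahedra such that

(a) their vertices are exactly the points of $Y$;

(b) any two of them are disjoint or meet in a common vertex, edge or triangle;

(c) their union is $\Omega$.

We call a sphere *empty* if no point of $Y$ lies strictly inside it. A tetrahedralization is *Delaunay* if all its circumspheres are empty. We use the standard fact that every such $Y$ has a Delaunay tetrahedralization [4]. It need not be unique, and our result holds for every choice.

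The space $\mathcal S_{\mathcal T}$ of *linear splines* consists of the continuous functions on $\Omega$ that are affine on each $T\in\mathcal T$. Every $f:\Omega\to\mathbb R$ has exactly one interpolant in $\mathcal S_{\mathcal T}$ at the points of $Y$. Its values are convex combinations of values of $f$, so it is bounded in modulus by $\|f\|_\infty=\sup_\Omega|f|$.

## III. N-Term Approximation of Horizon Functions

For $\alpha\in(1,2]$, let $\mathscr C^\alpha(Q)$ be the space of all $g\in\mathscr C^1(Q)$ for which there are constants $L,H$ with

$$\|\nabla g(\mathbf x)\|\le L,\qquad \|\nabla g(\mathbf x)-\nabla g(\mathbf u)\|\le H\|\mathbf x-\mathbf u\|^{\alpha-1}\qquad\text{for all }\mathbf x,\mathbf u\in Q.$$

Such a function is $L$-Lipschitz. By the mean value theorem, its tangent plane $\ell_{\mathbf u}(\mathbf x)=g(\mathbf u)+\nabla g(\mathbf u)\cdot(\mathbf x-\mathbf u)$ satisfies

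$$|g(\mathbf x)-\ell_{\mathbf u}(\mathbf x)|\le H\|\mathbf x-\mathbf u\|^\alpha. \tag{3}$$

Our target functions are those of [9].

*Definition 1:* An *α-horizon function* is a function on $\Omega$ given by

$$f(\mathbf x,z)=\begin{cases}p(\mathbf x,z)&\text{if } z\le g(\mathbf x),\\ q(\mathbf x,z)&\text{if } z>g(\mathbf x),\end{cases}$$

where $p,q$ are affine and $g\in\mathscr C^\alpha(Q)$ takes its values in $(0,1)$. □

### A. Construction of the Vertex Sets

Given $f$ and $N\in\mathbb N$, let $n=\lceil\sqrt N\rceil$, $h=1/n$ and $G=Q\cap h\mathbb Z^2$. Fix any $\delta$ with $0<\delta<\min\{h^\alpha,\,1-\max g\}$, and put

$$Z_N=\{(\mathbf u,g(\mathbf u)),\ (\mathbf u,g(\mathbf u)+\delta):\mathbf u\in G\}\ \cup\ \{0,1\}^3. \tag{4}$$

Since $n+1\le3\sqrt N$, we have $|Z_N|=2(n+1)^2+8\le26N$.

Every point $(\mathbf u,z)\in Z_N$ has $\mathbf u\in G$, and it satisfies either $z\le g(\mathbf u)$ or $z\ge g(\mathbf u)+\delta$. We call it *lower* in the first case and *upper* in the second. Thus $f=p$ at lower points and $f=q$ at upper points.

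*Lemma 1:* If an upper point $(\mathbf u,z)$ and a lower point $(\mathbf v,z')$ of $Z_N$ lie on a common empty sphere, then

$$\|\mathbf u-\mathbf v\|\le Kh,\qquad\text{where }K=2+(4L+1)^2.$$

*Proof:* Let the sphere have centre $(\mathbf c,t)\in\mathbb R^2\times\mathbb R$ and radius $R$. We may assume that $d=\|\mathbf u-\mathbf v\|\ge h$.

By emptiness, the centre is at least as close to $(\mathbf u,z)$ as to the point $(\mathbf u,g(\mathbf u))$ below it. It is also at least as close to $(\mathbf v,z')$ as to the point $(\mathbf v,g(\mathbf v)+\delta)$ above it. Hence

$$g(\mathbf u)+\frac\delta2\le\frac{g(\mathbf u)+z}2\le t\le\frac{z'+g(\mathbf v)+\delta}2\le g(\mathbf v)+\frac\delta2 .$$

So there is a point $\mathbf x$ on the segment $[\mathbf u,\mathbf v]$ with $g(\mathbf x)+\delta/2=t$. We will test emptiness over a grid point near $\mathbf x$.

The function $\psi(\mathbf y)=R^2-\|\mathbf y-\mathbf c\|^2$ is concave, and it is non-negative at $\mathbf u$ and $\mathbf v$, hence at $\mathbf x$. At the midpoint $\mathbf m=(\mathbf u+\mathbf v)/2$ we have

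$$\psi(\mathbf m)=\frac{\psi(\mathbf u)+\psi(\mathbf v)}2+\frac{d^2}4\ge\frac{d^2}4 .$$

Therefore the point $\mathbf y=\mathbf x+\frac hd(\mathbf m-\mathbf x)\in Q$ satisfies $\psi(\mathbf y)\ge hd/4$ and $\|\mathbf y-\mathbf x\|\le h/2$.

Take a grid square in $Q$ containing $\mathbf y$, and let $\mathbf w\in G$ be a corner of this square nearest to $\mathbf c$. For $i=1,2$, we have $|w_i-c_i|\le h/2$ if $c_i$ lies in the $i$-th coordinate interval of the square, and $|w_i-c_i|\le|y_i-c_i|$ otherwise. Thus $\psi(\mathbf w)\ge\psi(\mathbf y)-h^2/2$. Moreover, $\|\mathbf w-\mathbf x\|\le\sqrt2h+h/2\le2h$.

Since $(\mathbf w,g(\mathbf w))$ is not inside the sphere, and since $\delta\le h$, we obtain

$$\frac{hd}4-\frac{h^2}2\le\psi(\mathbf w)\le(g(\mathbf w)-t)^2=\Big(g(\mathbf w)-g(\mathbf x)-\frac\delta2\Big)^2\le\Big(2Lh+\frac h2\Big)^2 .$$

This rearranges to $d\le Kh$. ■

### B. Approximation over Delaunay Tetrahedralizations

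We can now prove the corrected form of [9, Theorem 1].

*Theorem 1:* Let $\alpha\in(1,2]$, and let $f$ be an α-horizon function. There is a constant $C$ with the following property. For every $N\in\mathbb N$ and every Delaunay tetrahedralization $\mathcal D_N$ of the set $Z_N$ in (4), which has at most $26N$ points, the interpolant $f_N\in\mathcal S_{\mathcal D_N}$ to $f$ satisfies

$$\|f-f_N\|^2_{L^2(\Omega)}\le CN^{-\alpha/2}.$$

*Proof:* Let $U^+$ be the union of the tetrahedra having only upper vertices, and $U^-$ the union of those having only lower vertices. Then $f_N=q$ on $U^+$ and $f_N=p$ on $U^-$. These two closed sets are disjoint, because tetrahedra that meet share a vertex. Call the remaining tetrahedra *mixed*.

Put $r=2Kh$ and $\varepsilon=\delta+Hr^\alpha$. Fix $\mathbf x\in Q$ at distance greater than $r$ from the four corners of $Q$, and suppose that $(\mathbf x,z)$ lies in a mixed tetrahedron with vertices $(\mathbf u_i,z_i)$, $1\le i\le4$. By Lemma 1 and the triangle inequality, the $\mathbf u_i$ are within distance $r$ of each other, and hence of $\mathbf x$. So no vertex is a corner of $\Omega$, and (3), (4) give

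$$|z_i-\ell_{\mathbf x}(\mathbf u_i)|\le|z_i-g(\mathbf u_i)|+|g(\mathbf u_i)-\ell_{\mathbf x}(\mathbf u_i)|\le\varepsilon .$$

Taking the convex combination that represents $(\mathbf x,z)$, we find $|z-g(\mathbf x)|=|z-\ell_{\mathbf x}(\mathbf x)|\le\varepsilon$.

Consequently, the vertical segment $\{(\mathbf x,z):g(\mathbf x)+\varepsilon<z\le1\}$ meets no mixed tetrahedron. Being connected, it lies entirely in $U^+$ or entirely in $U^-$. If it is non-empty, it contains $(\mathbf x,1)$, which is not in $U^-$ because all lower points have height less than $1$. So it lies in $U^+$, and $f_N=q=f$ on it. In the same way, $f_N=p=f$ on $\{(\mathbf x,z):0\le z<g(\mathbf x)-\varepsilon\}$.

The excluded points $\mathbf x$ cover an area of at most $\pi r^2$. Hence $f_N=f$ outside a set of volume at most $2\varepsilon+\pi r^2$, and

$$\|f-f_N\|^2_{L^2(\Omega)}\le4\|f\|_\infty^2\,(2\varepsilon+\pi r^2)\le4\|f\|_\infty^2\big(2+2H(2K)^\alpha+4\pi K^2\big)h^\alpha .$$

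Since $h\le N^{-1/2}$, the theorem follows. ■

## IV. Optimality over Conformal Tetrahedralizations

A Delaunay tetrahedralization with $N$ vertices may have on the order of $N^2$ tetrahedra, see [2]. A lower bound with exponent $\alpha/2$ in the number of tetrahedra would therefore not exclude (1). The argument below counts vertices only.

### A. Construction of the Test Functions

We need a horizon that bends away from its tangent planes at all scales. For $\alpha=2$ a paraboloid will do. For $\alpha<2$ we use a series of Weierstrass type, whose regularity is classical, see [8].

*Lemma 2:* For every $\alpha\in(1,2]$ there are an integer $b\ge2$ and a function $g\in\mathscr C^\alpha(Q)$ with values in $[1/4,3/4]$ such that, for all $m\in\mathbb N$, $\rho=b^{-m}/2$ and $\mathbf u\in(0,1)^2\cap b^{-m}\mathbb Z^2$,

$$g(\mathbf x)\le\ell_{\mathbf u}(\mathbf x)-\tfrac18\rho^{\alpha-2}\|\mathbf x-\mathbf u\|^2\qquad\text{whenever }\|\mathbf x-\mathbf u\|\le\rho. \tag{5}$$

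*Proof:* We take $g(\mathbf x)=\frac34-\frac18(\phi(x_1)+\phi(x_2))$. It suffices to find $\phi:[0,1]\to[0,2]$ with an $(\alpha-1)$-Hölder continuous derivative such that

$$\phi(t+\tau)-\phi(t)-\phi'(t)\tau\ge\rho^{\alpha-2}\tau^2\qquad\text{for }t\in(0,1)\cap b^{-m}\mathbb Z,\ |\tau|\le\rho. \tag{6}$$

For $\alpha=2$, let $\phi(t)=t^2$ and $b=2$. For $\alpha<2$, choose $b$ with $b^{2-\alpha}\ge1+\pi^2$, and let

$$\phi=\sum_{k\ge0}\phi_k,\qquad\phi_k(t)=b^{-k\alpha}\sin^2(\pi b^kt).$$

Then $0\le\phi\le2$, $|\phi_k'|\le\pi b^{k(1-\alpha)}$ and $|\phi_k''|\le2\pi^2b^{k(2-\alpha)}$. So $\phi$ is continuously differentiable, and summing two geometric series gives, for all $t$ and all $\tau\ne0$,

$$|\phi'(t+\tau)-\phi'(t)|\le\sum_{b^k|\tau|\le1}2\pi^2b^{k(2-\alpha)}|\tau|+\sum_{b^k|\tau|>1}2\pi b^{k(1-\alpha)}\le C_{\alpha,b}|\tau|^{\alpha-1}.$$

Now let $t,\tau$ be as in (6). For $k\ge m$, the number $b^kt$ is an integer, so $\phi_k$ contributes $b^{-k\alpha}\sin^2(\pi b^k\tau)\ge0$ to the left side of (6). For $k=m$ this contribution is at least $4b^{m(2-\alpha)}\tau^2$, because $|b^m\tau|\le1/2$. By Taylor's formula, the terms with $k<m$ together contribute at least

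$$-\pi^2\tau^2\sum_{k<m}b^{k(2-\alpha)}\ge-b^{m(2-\alpha)}\tau^2 .$$

The total is at least $3b^{m(2-\alpha)}\tau^2\ge\rho^{\alpha-2}\tau^2$. ■

### B. Lower Bound for Linear Splines

From now on, let $g$ and $b$ be as in Lemma 2, and let $f$ be the α-horizon function with horizon $g$ and with $p=1$, $q=0$. We show that a column without vertices forces a definite error.

*Lemma 3:* Let $\rho$ and $\mathbf u$ be as in Lemma 2. Suppose that the column $W=\{(\mathbf x,z)\in\Omega:\|\mathbf x-\mathbf u\|<\rho\}$ contains no vertex of the tetrahedralization $\mathcal T$. Then

$$\|f-s\|^2_{L^2(W)}\ge c_0\,\rho^{2+\alpha}\qquad\text{for all }s\in\mathcal S_{\mathcal T},$$

where $c_0>0$ depends only on $\alpha$ and $g$.

*Proof:* Put $\eta=\rho^\alpha/512$, and consider the half-space and the cap

$$P=\{(\mathbf x,z):z>\ell_{\mathbf u}(\mathbf x)-\eta\},\qquad E=\{\xi\in W\cap P:f(\xi)=1\}.$$

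By (5),

$$\|\mathbf x-\mathbf u\|<\rho/8\qquad\text{for all }(\mathbf x,z)\in E. \tag{7}$$

Fix $\sigma\in(0,1)$ with $H\sigma^\alpha\le1/1024$. By (3), and since $g\ge1/4$, the cap contains every point $(\mathbf x,z)$ with $\|\mathbf x-\mathbf u\|\le\sigma\rho$ and $g(\mathbf x)-\eta/2<z\le g(\mathbf x)$. So its volume satisfies

$$|E|\ge\pi\sigma^2\rho^{2+\alpha}/1024. \tag{8}$$

Let $T\in\mathcal T$ meet $E$. Since $P$ is a half-space, $T$ has a vertex $\zeta=(\mathbf v,z')$ in $P$. By assumption $\|\mathbf v-\mathbf u\|\ge\rho$, so that $\theta=\rho/(4\|\mathbf v-\mathbf u\|)\le1/4$. The homotheties

$$\Phi_j(\xi)=\xi+j\theta(\zeta-\xi),\qquad j=0,1,2,$$

map the convex set $T\cap P$ into itself, and their Jacobians are $(1-j\theta)^3\ge1/8$.

Let $\xi=(\mathbf x,z)\in T\cap E$. The horizontal position of $\Phi_j(\xi)$ relative to $\mathbf u$ is $(1-j\theta)(\mathbf x-\mathbf u)+j\theta(\mathbf v-\mathbf u)$. By (7), its length differs from $j\rho/4$ by less than $\rho/8$. For $j=1,2$, this length is therefore between $\rho/8$ and $5\rho/8$. So $\Phi_j(\xi)$ lies in $W\cap P$ but, again by (7), not in $E$.

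Thus $f$ takes the values $1,0,0$ at the three equally spaced collinear points $\Phi_j(\xi)\in T\cap W$. As $s$ is affine on $T$, the error $e=f-s$ satisfies

$$e(\Phi_0(\xi))-2e(\Phi_1(\xi))+e(\Phi_2(\xi))=1.$$

The Cauchy–Schwarz inequality gives $1\le6\sum_{j=0}^2e(\Phi_j(\xi))^2$. Integrating over $T\cap E$ and changing variables, we obtain

$$|T\cap E|\le6\cdot3\cdot8\int_{T\cap W}e^2 .$$

Summation over $T$ yields $|E|\le144\,\|e\|^2_{L^2(W)}$, and (8) completes the proof. ■

It remains to count the columns without vertices.

*Theorem 2:* For every $\alpha\in(1,2]$ there are an α-horizon function $f$ and a constant $c_1>0$ such that

$$\|f-s\|^2_{L^2(\Omega)}\ge c_1V^{-\alpha/2}$$

for every conformal tetrahedralization $\mathcal T$ of $\Omega$ with $V$ vertices and every $s\in\mathcal S_{\mathcal T}$.

*Proof:* Take $f$ as above, and let $m$ be the least positive integer with $(b^m-1)^2\ge2V$. Then $b^{m-1}<1+\sqrt{2V}\le3\sqrt V$, so that $\rho=b^{-m}/2\ge(6b\sqrt V)^{-1}$.

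The $(b^m-1)^2$ columns of radius $\rho$ around the points of $(0,1)^2\cap b^{-m}\mathbb Z^2$ are disjoint. At least $V$ of them therefore contain no vertex, and Lemma 3 gives

$$\|f-s\|^2_{L^2(\Omega)}\ge Vc_0\,\rho^{2+\alpha}\ge c_0(6b)^{-2-\alpha}\,V^{-\alpha/2}. \qquad ■$$

*Corollary 1:* For every $\alpha\in(1,2]$, the rate in Theorem 1 is best possible for the class of α-horizon functions. In particular, Theorem 1 and Proposition 1 of [9], which assert (1) with $\mathcal O(N)$ vertices, are false.

*Proof:* With at most $MN$ vertices, the squared error for the function in Theorem 2 is at least $c_1M^{-\alpha/2}N^{-\alpha/2}$. This is not $o(N^{-\alpha/2})$, and in particular it is not $\mathcal O(N^{-\alpha})$. ■

We remark that a single smooth horizon disproves (1) for all $\alpha$ at once. The indicator function of $\{(\mathbf x,z)\in\Omega:z\le\frac34-\frac18\|\mathbf x\|^2\}$ is an α-horizon function for every $\alpha\in(1,2]$. By the case $\alpha=2$ above, its squared error with $\mathcal O(N)$ vertices is at least a constant times $N^{-1}$.
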